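# Maintaining the truncated SVD under random row arrivals at nearly the cost of computing it once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of keeping a rank-$k$ truncated Singular Value Decomposition (SVD) accurate after every row added to a matrix whose old rows can be read again. We give a projection algorithm for arbitrary real matrices whose rows arrive in random order. With probability $1-\delta$, simultaneously after all updates, its output is within a factor $1+\varepsilon$ of optimal in every unitarily invariant norm, and its singular values and residuals are accurate relative to $\sigma_{k+1}$. The output is kept in factored form. In exact arithmetic, the whole sequence costs as much as one block Krylov computation on the final matrix, up to a factor polynomial in $1/\varepsilon$, in $1/\delta$, and in the logarithms of the dimensions and of a scale parameter. No spectral gap, spectral decay or incoherence is assumed. The result extends to arbitrary arrival times perturbed by independent Laplace noise, at a cost linear in the ratio of the time span to the noise level. The proof shows that it is enough to test each new row, by itself, against a sketch of one deflated resolvent.

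## 1 Introduction

Suppose that an approximate rank-$k$ truncated SVD of a matrix $B$ is known, and that new rows arrive one at a time. After each arrival we want an approximate rank-$k$ truncated SVD of

$$A=\begin{pmatrix}B\\E\end{pmatrix},$$

where $E$ holds the rows added so far. Added columns are handled by transposition. The problem arises whenever a latent factor model must follow a growing data set, as in latent semantic indexing and recommendation [2, 23].

Recomputing after every row is accurate, but multiplies the cost of an SVD solver by the number of rows. Classical updating schemes are cheap, but they forget the discarded part of $B$. Kalantzis, Kollias, Ubaru, Nikolakopoulos, Horesh and Clarkson [13] recover part of this information by applying a deflated resolvent of $BB^T$, with one fixed shift, to the new rows. In their experiments the error of the enhanced scheme stays level over a sequence of updates. Their bounds concern a single update, however, and every enhanced update solves linear systems with all of the old data.

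This leaves a basic question. Can one have the accuracy of recomputation after every update, for general matrices, at about the cost of a single computation?

Occasional restarts do not achieve this, even in random order. Let $k=1$, and take the rows $1.1e_1^T,\ldots,1.1e_{m-2}^T$ together with two copies of $e_{m-1}^T$. Unless the copies come first, the leading singular value jumps from $1.1$ to $\sqrt2$ when the second copy arrives, and the scheme of [23] discards that row. A restart at a prescribed step coincides with the jump with probability at most $2/m$. A fixed schedule therefore needs $\Omega(m)$ restarts to be always correct with constant probability.

### 1.1 Contributions.

1. We answer the question positively for rows in random order (Theorem 3.2 and Corollary 3.3). For fixed accuracy and fixed success probability, all updates of an $m\times n$ matrix $M$ together take
$$\widetilde O\big(k\,\mathtt{nnz}(M)+(m+n)k^2\big)$$
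arithmetic operations. Only $\widetilde O(k)$ matrix-vector products with the old rows are needed over the entire sequence. Here $\widetilde O$ hides logarithms of the dimensions and of a scale parameter, which for integer matrices is at most polynomial in the dimensions and the largest entry.
2. We prove the result in an arrival model that allows drift. An adversary may choose the rows and their nominal arrival times, provided that each time is then independently perturbed and the perturbed time is observed. The cost grows linearly with the time span, measured in units of the perturbation.
3. We give a deterministic condition under which rows that are harmless one at a time are also harmless together (Proposition 5.3). Random arrivals satisfy it at all the moments that matter (Proposition 5.4).

We do not treat deletions or fully adversarial orders. The cost is proportional to $1/\delta$ and to $\varepsilon^{-10}$, so the result concerns asymptotic complexity. We report no experiments.

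## 2 Background and notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. The singular values $\sigma_1(K)\ge\sigma_2(K)\ge\cdots$ are padded with zeros, and $\mathtt{nnz}(K)$ counts nonzero entries. For a set $J$ of row indices, $K_J$ denotes the corresponding rows of $K$. We identify a block of rows with its index set. Costs are counted in exact real arithmetic, with unit-cost uniform and Gaussian samples.

The final matrix is $M\in\mathbb R^{m\times n}$, and $A$ consists of the rows present at a given moment. A *product* is a multiplication of a vector by $A$ or $A^T$. Throughout, $r=k+1\le n$ and $0<\varepsilon,\delta<1$.

The algorithm is given $m$, $n$ and a scale parameter $\kappa\ge2$ such that any $r$ linearly independent rows of $M$ have Gram determinant at least $(\|M\|/\kappa)^{2r}$. Such a number exists for every matrix. For an integer matrix, any $\kappa\ge\max\{2,\|M\|\}$ will do. We set

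$$\Lambda=2r\log\kappa,\qquad L=\log\frac{2mn\kappa}{\varepsilon\delta}.$$

**Definition 2.1.** An SVD $\bar A_k=\bar U_k\bar\Sigma_k\bar V_k^T$ of rank $k$ is *$\varepsilon$-accurate* for $A$ if

- (A1) $\sigma_j(A-\bar A_k)\le(1+\varepsilon)\sigma_{k+j}(A)$ for every $j\ge1$;
- (A2) $0\le\sigma_i(A)^2-\bar\sigma_i^2\le\varepsilon\sigma_{k+1}(A)^2$ for $i\le k$;
- (A3) $A^T\bar U_k=\bar V_k\bar\Sigma_k$ and $\|A\bar V_k-\bar U_k\bar\Sigma_k\|\le\varepsilon\sigma_{k+1}(A)$.

If $\operatorname{rank}(A)\le k$, we require the exact compact SVD.

Condition (A1) gives optimality within $1+\varepsilon$ in every unitarily invariant norm. Conditions (A2) and (A3) control the two quantities measured in [13].

**Definition 2.2.** Let any fixed set of rows of $M$ be present initially, and let each remaining row $i$ be revealed, with its time stamp, at time $T_i$. The arrivals are *diffuse* if the $T_i$ are independent, have continuous distributions, and satisfy

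$$\mathbb P(t-h\le T_i\le t)\le h\,\mathbb P(T_i\le t)\qquad\text{for all }t\in\mathbb R,\ h>0 .$$

The distributions may differ between rows and may depend on $M$. We let $D$ denote the time between the first and last arrivals.

### 2.1 Related work.

The schemes in [2, 4, 21, 23] update a stored low-rank factorization and have no relative-error guarantee for general matrices. Restart policies are studied in [20, 24]. Block Krylov iteration [15] gives spectral, Frobenius and per-vector guarantees for one matrix. At fixed accuracy it costs $\widetilde O(k\,\mathtt{nnz}(M)+(m+n)k^2)$, which is our benchmark.

Frequent Directions [9], online sampling [6] and consistent low-rank approximation [22] maintain relative error in the Frobenius norm. This does not imply (A1) or (A2). In the example of Section 1, missing the leading triplet changes the Frobenius error by a factor $1+O(1/m)$. Online spectral sampling [7] preserves all singular values, but it keeps at least $\operatorname{rank}(A)$ rows, whose SVD must still be updated. For rows in random order, Kacham and Woodruff [12] approximate the top eigenvector in one pass, under a gap assumption and with memory depending on the number of heavy rows.

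Adil and Saranurak [1] ask whether the largest eigenvalue can be maintained to relative accuracy in polylogarithmic time per updated nonzero. They achieve this for updates $G\leftarrow G-aa^T$ of a positive semidefinite matrix, whereas general algebraic methods [5] take polynomial time per update. Row additions are the opposite updates, $G\leftarrow G+aa^T$. For these, our case $k=1$ attains polylogarithmic amortized time per nonzero in random order, at fixed $\varepsilon$ and $\delta$. We know of no earlier algorithm that maintains (A1) or (A2) for general matrices in nearly linear total time, even in random order.

Several of our tools come from earlier work:

- The one-sided projection and the fixed-shift deflated resolvent are taken from [13].
- Exchanges that increase a determinant underlie rank-revealing factorizations [11, 16]. We use a version for subspaces.
- The test for one row is the classical secular equation [10], and its Gaussian sketch follows Spielman and Srivastava [19].
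- The probabilistic step uses backwards analysis [8, 18] and an elementary estimate for random principal submatrices, in the spirit of [3].

## 3 The projection viewpoint

As in [13], we choose a matrix $Z$ with orthonormal columns and return the $k$ leading singular triplets of $\bar A=ZZ^TA$. This is a Rayleigh–Ritz procedure [17]. We obtain $Z$ from a matrix $X\in\mathbb R^{n\times r}$ with orthonormal columns, for which $AX$ has rank $r$. Define

$$P=A^TAX,\qquad H=X^TP,\qquad \mu=\lambda_{\min}(H),\qquad Z=AXH^{-1/2},$$

$$N=H^{-1}P^T-X^T,\qquad \Omega=I-XX^T-XN,\qquad Y=(I-ZZ^T)A .$$

Direct substitution gives

$$A=AX(X^T+N)+Y,\qquad Y=A\Omega,\qquad NX=0,\qquad YX=0. \tag{3.1}$$

The minimax principle gives $\mu\le\sigma_r(A)^2$ and $\det H\le e^{f(A)}$, where

$$f(A)=\sum_{i=1}^r\log\sigma_i(A)^2 .$$

We call $X$ *$(\alpha,\beta)$-good* for $A$ if $\|Y\|^2\le e^\alpha\mu$ and $\|N\|\le\beta$.

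**Proposition 3.1.** *Let $X$ be $(\alpha,\beta)$-good for $A$, with $0<\beta\le\alpha\le\varepsilon/7$. Then the rank-$k$ truncated SVD of $\bar A$ is $\varepsilon$-accurate for $A$, and $\sigma_r(A)^2\le e^{2\alpha}\mu$.*

All proofs appear in the Supplementary Material.

### 3.1 The proposed algorithm.

The algorithm stores $X$, $P$, $H$, $H^{-1}$ and $P^TP$. We call these the *factored form* of the output. To read off the SVD, solve the $r\times r$ eigenproblem

$$P^TPF=HF\bar\Sigma^2,\qquad F^THF=I .$$

If $F_k$ holds the $k$ leading eigenvectors, then $\bar U_k=AXF_k$ and $\bar V_k=PF_k\bar\Sigma_k^{-1}$. This small problem is solved only when an output is requested, and its cost is not included below.

The parameters are

$$\gamma=\frac{\varepsilon}{100},\qquad \nu=\frac{\gamma^2}{200},\qquad \tau=\nu^2,\qquad \eta=\frac{\gamma^{3/2}}{200},\qquad \rho=\frac{\delta\eta^2}{12(\Lambda/\tau+2)} .$$

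The matrix $X$ changes only during a *refresh*. From now on $B$ denotes the matrix at the latest refresh, and $E$ the rows added since. The subscript $0$ marks quantities computed for $B$ at the end of that refresh. With the shift $\lambda=e^{2\gamma}\mu_0$, a new row $a^T$ receives two scores:

$$\ell(a)=a^TXH_0^{-1}X^Ta,\qquad s(a)=a^T\Omega_0\,(\lambda I-Y_0^TY_0)^{-1}\Omega_0^Ta .$$

The first measures the effect of the row on the retained part of $B$. The second measures its effect on the discarded part, and is estimated by a sketch $\tilde s(a)$.

**Algorithm 1** (row $a^T$ arrives at time $t$).

1. Append $a^T$ to $E$, and update $P$, $H$, $H^{-1}$ and $P^TP$.
2. Call Algorithm 2 if any of the following holds:
   - (a) the latest refresh took place before time $t-\rho$;
   - (b) the sum of $\ell$ over the rows of $E$ exceeds $\tau$;
   - (c) $\tilde s(a)>1$.

Until the rank reaches $r$, we let $X$ be an orthonormal basis of the row space, so the output is exact. Initial rows are read without refreshes. The first refresh occurs as soon as they have all been read and the rank is at least $r$. Its time is $-\infty$ if it precedes all arrivals.

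**Theorem 3.2.** *Let $M$ be any real matrix with scale parameter $\kappa$, and let the arrivals be diffuse. With probability at least $1-\delta$, both of the following hold.*

1. *After every arrival, Algorithm 1 holds an $\varepsilon$-accurate SVD of the current matrix in factored form.*
2. *With $C=(1+D)L^3/(\delta\varepsilon^{10})$, the entire run uses $O(Ck)$ products and*
$$O\Big(C\,\big(k\,\mathtt{nnz}(M)+(m+n)k^2\big)\Big)$$
*arithmetic operations.*

*Apart from read-only storage of the rows, the algorithm keeps $O(n(k+L/\varepsilon^2))$ numbers.*

**Corollary 3.3.** *The conclusions of Theorem 3.2 hold in the following two settings.*

1. *The rows arrive in uniformly random order, without time stamps. Here $1+D$ is replaced by $O(L)$.*
2. *The rows have arbitrary nominal times in an interval of length $\Delta$. Each arrives, with its time stamp, at its nominal time plus independent Laplace noise of scale $b$. Here $1+D$ is replaced by $O(\Delta/b+L)$.*

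## 4 Maintaining the projection matrix $Z$

A refresh must avoid recomputing all $r$ columns of $X$. It must also prepare a test that is cheap enough to apply to every row.

### 4.1 Exploiting rank-one exchanges.

**Lemma 4.1.** *Let $c\in\mathbb R^r$ and $w\perp\operatorname{range}(X)$ be unit vectors. The matrix*
$$X'=X+\big((\cos\phi-1)Xc+\sin\phi\,w\big)c^T$$
*has orthonormal columns, and*
$$\frac{\det(X'^TA^TAX')}{\det H}=(\cos\phi+\sin\phi\;c^TNw)^2+\sin^2\phi\;\|Yw\|^2\,c^TH^{-1}c .$$
*The ratio is at least $1+(c^TNw)^2$ if $\tan\phi=c^TNw$, and at least $\|Yw\|^2c^TH^{-1}c$ if $\phi=\pi/2$.*

Thus, if $X$ is not good, changing one direction increases $\det H$. We find that direction by the power method, using the following result [14]. For a positive semidefinite matrix of order at most $n$, after $O(\gamma^{-1}\log(2n/p))$ steps from a Gaussian vector, the Rayleigh quotient is at least $e^{-\gamma/4}$ times the norm, with probability at least $1-p$.

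**Algorithm 2** (refresh).

1. Obtain unit vectors $w$ and $c$ by the power method on $Y^TY$ and $H^{-1}$. If $\|Yw\|^2c^TH^{-1}c>e^{\gamma/2}$, exchange with $\phi=\pi/2$ and repeat this step.
2. Obtain $w$ by the power method on $N^TN$. If $\|Nw\|>\nu/2$, exchange with $c=Nw/\|Nw\|$ and $\tan\phi=\|Nw\|$, and return to Step 1.
3. Set $B=A$, empty $E$, and draw a new sketch as in Lemma 4.2.

A step is skipped if its matrix $Y$ or $N$ is zero. Otherwise $w\perp\operatorname{range}(X)$ by (3.1). Every exchange multiplies $\det H$ by at least $1+\tau/4$. If the power iterations succeed, the final $X$ is $(\gamma,\nu)$-good for $B$.

### 4.2 Exploiting a sketched resolvent.

In [13] the resolvent is applied to the new rows. We apply its square root to random vectors before the new rows are known.

**Lemma 4.2.** *Let $X$ be $(\gamma,\nu)$-good for $B$, and let $0<p<1$. For some $d=O(\gamma^{-2}\log(2m/p))$, a random $R\in\mathbb R^{n\times d}$ with the following property can be formed with $O(d\gamma^{-1}\log\gamma^{-1})$ products. With probability at least $1-p$, for every row $a^T$ of $M$, the score $\tilde s(a)=\|R^Ta\|^2$ satisfies*

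$$\tilde s(a)>1\ \Longrightarrow\ \left\|\begin{pmatrix}B\\a^T\end{pmatrix}\Omega_0\right\|^2>e^{2\gamma}\mu_0,\qquad\quad \tilde s(a)\le1\ \Longrightarrow\ \left\|\begin{pmatrix}B\\a^T\end{pmatrix}\Omega_0\right\|^2\le e^{3\gamma}\mu_0 .$$

We say that a row *passes* if it satisfies the last inequality. Test (b) ensures that the frozen matrix $\Omega_0$ remains a good substitute for $\Omega$.

**Lemma 4.3.** *Suppose that the sum of $\ell$ over the rows of $E$ is at most $\tau$. Then*
$$\mu_0\le\mu\le(1+\tau)\mu_0,\qquad \|Z_E\|\le\nu,\qquad \|N-N_0\|\le\nu\|A\Omega_0\|/\sqrt{\mu_0}.$$
*Moreover, for every $x$ there is a vector $g$ with*
$$A\Omega_0x=Yx+Zg,\qquad\|g\|\le2\nu\|Yx\| . \tag{4.1}$$
*In particular, $\|Yx\|^2\le\|A\Omega_0x\|^2\le(1+4\tau)\|Yx\|^2$.*

## 5 Sequences of updates

Test (c) ignores all interactions between rows of $E$. Many such interactions can be strong, even in random order. We show that only those visible in two projectors of rank at most $r$ can damage the output.

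### 5.1 When single rows suffice.

For a matrix $A$ of rank at least $r$, let $\Pi_1(A)$ be the orthogonal projector onto $r$ leading left singular vectors. Ties are broken by a rule that depends only on the set of rows. Let $\Pi_2(A)$ project onto the left singular vectors with $\sigma_i(A)^2>e^{5\gamma}\sigma_r(A)^2$. A set $J$ of rows is *scattered* in $A$ if

$$\sum_{j,l\in J,\ j\ne l}\Pi_{jl}^2\le\eta^2\qquad\text{for both }\Pi=\Pi_1(A)\text{ and }\Pi=\Pi_2(A).$$

The diagonal entries are unrestricted, so a scattered set may contain rows that dominate leading singular vectors.

We need two perturbation bounds. Neither depends on $\sigma_1/\sigma_r$.

**Lemma 5.1.** *Let $\|N\|\le\beta$ and $\theta>0$.*

1. *Let $\Pi$ project onto a span of eigenvectors of $AA^T$ with eigenvalues at least $\theta$. Let $\Xi$ project onto the eigenvectors of $YY^T$ in $\operatorname{range}(Z)^\perp$ with eigenvalues at most $e^{-\gamma}\theta$. Then $\|\Xi\Pi\|\le2\beta/\gamma$.*
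2. *Let $u$ be a unit eigenvector of $YY^T$ with eigenvalue $\theta$. Let $\Pi'$ project onto a span of eigenvectors of $AA^T$ with eigenvalues at most $e^{-\gamma}\theta$. Then $\|\Pi'u\|\le2\beta/\gamma$.*

**Lemma 5.2.** *Let $A'$ be obtained by deleting the rows $J$ of $A$. If $\operatorname{rank}(A')\ge r$ and $f(A)-f(A')\le\tau$, then $\|\Pi_2(A)_J\|\le\gamma/50$.*

**Proposition 5.3.** *Let $X$ be $(\gamma,\nu)$-good for $B$. Let $A=\binom BE$ and $A'=\binom B{E'}$, where $E'$ is a possibly empty subset of the rows of $E$. Suppose that*

1. *every row of $E$ passes, and the sum of $\ell$ over these rows is at most $\tau$;*
2. *$E'$ is scattered in $A'$, and $f(A)-f(A')\le\tau$;*
3. *$\|A\Omega_0\|^2\le4\mu_0$.*

*Then $\|A\Omega_0\|^2\le e^{14\gamma}\mu_0$, and $X$ is $(14\gamma,3\nu)$-good for $A$.*

The third hypothesis will follow by induction. The intermediate matrix $A'$ lets us check scattering at only a few moments.

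### 5.2 Diffuse arrivals are scattered.

Set $f=-\infty$ for matrices of rank below $r$. Call an arrival *marked* if it increases $\lfloor f(A)/\tau\rfloor$. The algorithm does not need to recognize marked arrivals.

**Proposition 5.4.** *Under diffuse arrivals, the following holds with probability at least $1-\delta/2$. For every marked arrival, at time $t$ say, the rows that arrived during $[t-\rho,t]$ are scattered in the matrix present at time $t$.*

This event depends only on $M$ and the arrival times. The dependence of $X$ on the earlier rows therefore causes no difficulty.

## 6 Conclusion

When rows arrive in random order, the truncated SVD of a general matrix can be kept accurate after every update at nearly the cost of one computation, for fixed accuracy and confidence. The deflated resolvent of [13] is used to decide when the old data must be read again, and a determinant bounds how often the subspace changes. Randomness of the arrivals enters the accuracy proof only through Proposition 5.4. Natural next steps are a logarithmic dependence on $1/\delta$, a smaller power of $1/\varepsilon$, a finite-precision analysis, and streams that mix rows with columns.

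# Supplementary Material

## Asymptotic complexity

This section proves the cost bounds of Theorem 3.2. It applies to any fixed arrival times.

**Exchanges.** When the rank first reaches $r$, the columns of $X$ span the row space. At that moment
$$\det H=e^{f(A)}\ge(\|M\|/\kappa)^{2r},$$
because $A$ contains $r$ independent rows and $f$ is monotone under row additions. Afterwards, neither an arrival nor an exchange decreases $\det H$, and always $\det H\le\|M\|^{2r}$. The total growth of $\log\det H$ is therefore at most $\Lambda$, and there are $O(\Lambda/\tau)$ exchanges.

**Random choices.** There are at most $m$ refreshes, hence $O(m+\Lambda/\tau)$ power iterations and sketches. Each uses fresh randomness. Give each a failure probability $p$ equal to a small constant times $\delta/(m+\Lambda/\tau)$, so that $\log(1/p)=O(L)$. All of them succeed with probability at least $1-\delta/2$. We assume this below.

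**Refreshes.** Test (a) causes at most $1+D/\rho$ refreshes. When test (b) holds,
$$\frac{\det H}{\det H_0}=\det\big(I+EXH_0^{-1}X^TE^T\big)\ge1+\sum_{a\in E}\ell(a)>1+\tau,$$
so this happens $O(\Lambda/\tau)$ times. When (c) holds and (b) does not, Lemmas 4.2 and 4.3 give
$$\|Y\|^2>\frac{e^{2\gamma}\mu}{(1+4\tau)(1+\tau)}>e^\gamma\mu .$$
The refresh must then perform an exchange. The total number of refreshes and exchanges is thus
$$O\Big(\frac\Lambda\tau+\frac D\rho\Big)=O\Big(\frac{(1+D)kL}{\delta\varepsilon^7}\Big).$$

**Arithmetic.** Applying $Y^TY=A^TA-PH^{-1}P^T$, $N^TN$, $H^{-1}$ or $\Omega$ to a vector takes at most two products and $O(nk)$ further operations. A search for an exchange needs $O(L/\varepsilon)$ such applications, and a sketch needs $O(L^2/\varepsilon^3)$.

An exchange changes $X$ and $P$ by rank one, and changes $H$, $H^{-1}$ and $P^TP$ by rank at most two. It takes two products and $O(nk)$ operations. All refreshes together therefore use $O(Ck)$ products and $O(Ck(\mathtt{nnz}(M)+m+nk))$ operations.

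On an arrival, put $x=X^Ta$. Then $P$ gains $ax^T$ and $H$ gains $xx^T$. These updates, those of $H^{-1}$ and $P^TP$, and the two scores cost $O((k+d)\mathtt{nnz}(a)+k^2)$, where $d=O(L/\varepsilon^2)$.

Before the rank reaches $r$, a row lies in the current row space exactly when $\|X^Ta\|=\|a\|$. Each of the at most $r$ basis extensions costs $O(nk)$. It needs no product, because the new basis vector is orthogonal to all earlier rows.

Summing these costs gives the stated bound. The product $A^T(Ax)$ can be accumulated row by row, so $O(n(k+d))$ numbers of working memory suffice.

## Proofs

### Proof of Proposition 3.1

By (3.1), $\bar A=AX(X^T+N)$ has row space $\mathcal R=\operatorname{range}(X+N^T)$. Since $NX=0$, every $v\in\mathcal R$ satisfies
$$\|(I-XX^T)v\|\le\beta\|v\| . \tag{S.1}$$
Also $\mu\le\bar\sigma_r^2\le(1+\beta^2)\mu$. The lower bound uses $\bar AX=AX$, and the upper bound uses $\|X^T+N\|^2\le1+\beta^2$.

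Let $K$ be any matrix of the size of $A$ with rows in $\mathcal R$. The rows of $Y$ are orthogonal to $\operatorname{range}(X)$, so (S.1) gives $2|y^TKY^Ty|\le\beta(\|K^Ty\|^2+\|Y^Ty\|^2)$ for all $y$. Hence
$$(1-\beta)(KK^T+YY^T)\preceq(K+Y)(K+Y)^T\preceq(1+\beta)(KK^T+YY^T). \tag{S.2}$$

*Condition (A1).* Let $d_j$ be the $j$th largest eigenvalue of $\bar\sigma_r^2\bar u_r\bar u_r^T+YY^T$. The two terms have orthogonal ranges, so $d_j\le e^\alpha\bar\sigma_r^2$. Taking $K=\bar A-\bar A_k$ in (S.2) gives $\sigma_j(A-\bar A_k)^2\le(1+\beta)d_j$.

The nonzero eigenvalues of $\bar A\bar A^T+YY^T$ are the nonzero $d_i$ together with $\bar\sigma_1^2,\ldots,\bar\sigma_k^2$. If $d_j>0$, at least $k+j$ of them are at least $e^{-\alpha}d_j$. Taking $K=\bar A$ gives $\sigma_{k+j}(A)^2\ge(1-\beta)e^{-\alpha}d_j$. This proves (A1), because $e^\alpha(1+\beta)/(1-\beta)\le(1+\varepsilon)^2$.

*Condition (A2).* Let $Q$ be the orthogonal projector onto $\mathcal R$. Both $Q$ and $XX^T$ have rank $r$, so (S.1) gives $\|Q-XX^T\|\le\beta$. Therefore
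$$\bar A^T\bar A\preceq A^TA=\bar A^T\bar A+Y^TY\preceq\bar A^T\bar A+e^\alpha\mu(I-Q)+\beta e^\alpha\mu I .$$
The first two terms on the right have orthogonal ranges. For $i\le k$ it follows that
$$\bar\sigma_i^2\le\sigma_i(A)^2\le\max\{\bar\sigma_i^2,e^\alpha\mu\}+\beta e^\alpha\mu\le\bar\sigma_i^2+(e^\alpha-1+\beta e^\alpha)\mu .$$
The last term is at most $\varepsilon\mu\le\varepsilon\sigma_{k+1}(A)^2$.

*Condition (A3).* The identity follows from $Y^T\bar U_k=0$. The residual equals $Y\bar V_k$, whose norm is at most $\beta\|Y\|\le\varepsilon\sqrt\mu$ by (S.1).

Finally, (S.2) with $K=\bar A$ gives $\sigma_r(A)^2\le(1+\beta)\max\{\bar\sigma_r^2,\|Y\|^2\}\le e^{2\alpha}\mu$. ∎

### Proof of Lemma 4.1

After rotating the columns of $X$, we may take $c=e_r$. The exchange then replaces the last column by $\cos\phi\,Xc+\sin\phi\,w$, which preserves orthonormality.

Let $\mathcal S$ be the span of the first $r-1$ columns of $AX$. The ratio of determinants is the ratio of the squared distances from $\mathcal S$ of the last columns of $AX'$ and $AX$. Let $h$ be the component of $AXc$ orthogonal to $\mathcal S$, so that $\|h\|^2=1/(c^TH^{-1}c)$.

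By (3.1), $Aw=AXNw+Yw$. The component of $AX'c$ orthogonal to $\mathcal S$ is therefore
$$(\cos\phi+\sin\phi\;c^TNw)\,h+\sin\phi\;Yw .$$
The two terms are orthogonal, which gives the formula. The two lower bounds follow by substitution. ∎

### Proof of Lemma 4.2

The matrix $K=Y_0^TY_0/\lambda$ has spectrum in $[0,e^{-\gamma}]$. The Taylor coefficients of $(1-x)^{-1/2}$ lie in $[0,1]$. Its Taylor polynomial $q$ of degree $O(\gamma^{-1}\log\gamma^{-1})$ therefore satisfies $e^{-\gamma/4}\le(1-x)q(x)^2\le1$ on that interval. Let $\Gamma$ be an $n\times d$ standard Gaussian matrix, and put
$$R=e^{-\gamma/4}(\lambda d)^{-1/2}\,\Omega_0\,q(K)\,\Gamma .$$

By the chi-squared tail bound, with probability at least $1-p$ we have
$$e^{-\gamma/4}\|v\|^2\le\|\Gamma^Tv\|^2/d\le e^{\gamma/4}\|v\|^2$$
for all $m$ vectors $v=q(K)\Omega_0^Ta$. Then $e^{-\gamma}s(a)\le\tilde s(a)\le s(a)$.

Write $b=\Omega_0^Ta$. The squared norm in the lemma equals $\|Y_0^TY_0+bb^T\|$. For $h>0$, the inequality $s(a)\le h$ is equivalent to $bb^T\preceq h(\lambda I-Y_0^TY_0)$.

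If $\tilde s(a)>1$, this fails for $h=1$, so the squared norm exceeds $\lambda$. If $\tilde s(a)\le1$, it holds for $h=e^\gamma$, so the squared norm is at most $e^\gamma\lambda$. ∎

### Proof of Lemma 4.3

The hypothesis says that $\|EXH_0^{-1/2}\|_F^2\le\tau$. Hence $H_0\preceq H\preceq(1+\tau)H_0$ and $\|Z_E\|=\|EXH^{-1/2}\|\le\nu$.

Since $\Omega_0=\Omega+X(N-N_0)$, we have
$$A\Omega_0=Y+ZH^{1/2}(N-N_0).$$
Since $(BX)^TB\Omega_0=0$, multiplying by $Z^T$ gives
$$H^{1/2}(N-N_0)=Z^TA\Omega_0=Z_E^TE\Omega_0 .$$
This proves the bound on $N-N_0$. It also gives $A\Omega_0x=Yx+Zg$ with
$$\|g\|^2\le\nu^2\|A\Omega_0x\|^2=\nu^2(\|Yx\|^2+\|g\|^2),$$
which implies (4.1). ∎

### Proof of Lemma 5.1

Write $G=AA^T$. By (3.1),
$$(I-ZZ^T)G=YA^T=YY^T+YN^TX^TA^T . \tag{S.3}$$

For part 1, multiply (S.3) by $\Xi$ on the left and by $G^\dagger\Pi$ on the right. Since $\Xi$ commutes with $YY^T$ and $\Pi$ commutes with $G$,
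$$\Xi\Pi=(\Xi YY^T)(\Xi\Pi)(G^\dagger\Pi)+(\Xi Y)N^TX^T(A^TG^\dagger\Pi).$$
Here $\|\Xi YY^T\|=\|\Xi Y\|^2\le e^{-\gamma}\theta$ and $\|G^\dagger\Pi\|=\|A^TG^\dagger\Pi\|^2\le1/\theta$. Thus $\|\Xi\Pi\|\le e^{-\gamma}\|\Xi\Pi\|+\beta$.

For part 2, note that $u\perp\operatorname{range}(Z)$. Multiplying (S.3) by $u^T$ and $\Pi'$ gives
$$\theta\,u^T\Pi'=u^TG\Pi'-u^TYN^TX^TA^T\Pi' .$$
Thus $\theta\|\Pi'u\|\le e^{-\gamma}\theta\|\Pi'u\|+\theta\beta$.

Both claims follow from $1-e^{-\gamma}\ge\gamma/2$. ∎

### Proof of Lemma 5.2

In this proof only, let $X$ hold $r$ leading right singular vectors of $A'$. Form $H$, $Z$, $N$, $Y$ and $\mu$ from $X$ and $A$, and put $H'=X^TA'^TA'X$. Then
$$e^{f(A)-\tau}\le\det H'\le\det H\le e^{f(A)} .$$
No exchange can therefore multiply $\det H$ by more than $e^\tau$. Lemma 4.1 gives
$$\|N\|\le\sqrt{e^\tau-1}\le3\nu/2,\qquad\|Y\|^2\le e^\tau\mu\le e^\tau\sigma_r(A)^2 .$$
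Apply Lemma 5.1(1) with $\theta=e^{5\gamma}\sigma_r(A)^2$. Here $\Xi=I-ZZ^T$, so $\|(I-ZZ^T)\Pi_2(A)\|\le3\nu/\gamma$.

The matrix $I-Z_J^TZ_J=H^{-1/2}H'H^{-1/2}$ has eigenvalues in $(0,1]$ and determinant at least $e^{-\tau}$. Hence $\|Z_J\|^2\le\tau$. Altogether,
$$\|\Pi_2(A)_J\|\le\nu+3\nu/\gamma\le4\nu/\gamma=\gamma/50 .\qquad∎$$

### Proof of Proposition 5.3

Scale so that $\mu_0=1$. Lemma 4.3 applies to both $A$ and $A'$. By hypothesis 3, both have $\|N\|\le3\nu$. For both matrices, the bound in Lemma 5.1 is therefore $6\nu/\gamma=0.03\gamma$. Recall that $\gamma\le1/100$.

**Step 1.** *Let $\Pi$ be $\Pi_1(A')$ or $\Pi_2(A')$. If all eigenvalues of $A'A'^T$ belonging to $\Pi$ are at least $e^{5\gamma}$, then $\|\Pi_{E'}\|^2\le\gamma/16$.*

The number $\|\Pi_{E'}\|^2$ is the norm of the principal submatrix of $\Pi$ indexed by $E'$. Its off-diagonal part has norm at most $\eta\le\gamma/32$. It suffices to show that $\Pi_{jj}<\gamma/32$ for every $j\in E'$.

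Suppose that $\Pi_{jj}\ge\gamma/32$. We show that row $j$ does not pass. Let $J=E'\setminus\{j\}$ and $y=\Pi e_j/\sqrt{\Pi_{jj}}$. This is a unit vector in the range of $\Pi$, with
$$y_j\ge\sqrt{\gamma/32},\qquad\|y_J\|\le\eta\sqrt{32/\gamma}\le0.03\gamma .$$

Let $Z$ and $Y$ belong to $A'$, and let $\Xi$ be as in Lemma 5.1(1) with $\theta=e^{5\gamma}$. Put
$$z=(I-ZZ^T-\Xi)y .$$
Since $\|Z_{E'}\|\le\nu$ and $\|\Xi y\|\le0.03\gamma$, we have $\|z_{E'}-y_{E'}\|\le0.031\gamma$. Consequently
$$\|z\|\ge z_j\ge\sqrt\gamma/6,\qquad\|z_J\|\le0.061\gamma\le0.37\sqrt\gamma\,\|z\| .$$

The vector $z$ is a combination of eigenvectors of $YY^T$ with eigenvalues above $e^{4\gamma}$. Hence $z=Yx$ for some $x\neq0$ with $\|z\|^2\ge e^{4\gamma}\|x\|^2$. By (4.1), the vector $\tilde z=A'\Omega_0x$ satisfies
$$\|\tilde z\|\ge\|z\|,\qquad\|\tilde z_J\|\le(0.37\sqrt\gamma+2\nu)\|z\|\le\tfrac12\sqrt\gamma\,\|z\| .$$
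Deleting the rows $J$ from $A'$ leaves $B$ and row $j$. Therefore
$$\left\|\begin{pmatrix}B\\a_j^T\end{pmatrix}\Omega_0x\right\|^2=\|\tilde z\|^2-\|\tilde z_J\|^2\ge(1-\gamma/4)e^{4\gamma}\|x\|^2>e^{3\gamma}\|x\|^2 .$$
This contradicts hypothesis 1.

**Step 2.** *We have $\sigma_r(A')^2<e^{5\gamma}$ and $\sigma_r(A)^2\le e^{6\gamma}$.*

If the first inequality fails, Step 1 applies to $\Pi_1(A')$. For $x$ in the corresponding $r$-dimensional right singular subspace, $A'x$ lies in the range of $\Pi_1(A')$, so
$$\|Bx\|^2\ge(1-\gamma/16)\|A'x\|^2\ge(1-\gamma/16)e^{5\gamma}\|x\|^2 .$$
This contradicts the bound $\sigma_r(B)^2\le e^{2\gamma}$ of Proposition 3.1.

Every term $\log(\sigma_i(A)^2/\sigma_i(A')^2)$ of $f(A)-f(A')$ is nonnegative. Hence $\sigma_r(A)^2\le e^\tau\sigma_r(A')^2$, which gives the second inequality.

**Step 3.** *For $(K,K^-)=(A',B)$ and for $(K,K^-)=(A,A')$,*
$$\|K\Omega_0\|^2\le\max\big\{e^{13\gamma},\ e^\gamma\|K^-\Omega_0\|^2\big\}. \tag{S.4}$$

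Let $J$ be the rows of $K$ that are not in $K^-$. In both cases $\|\Pi_2(K)_J\|\le\sqrt\gamma/4$. For the first pair this is Step 1, which applies because $\sigma_r(A')^2\ge\mu_0=1$. For the second pair it is Lemma 5.2.

Let $Y$ now belong to $K$. By Lemma 4.3, $\|K\Omega_0\|^2\le(1+4\tau)\|Y\|^2$. If $\|Y\|^2<e^{12\gamma}$, then (S.4) follows.

Otherwise, let $u$ and $x$ be leading left and right singular vectors of $Y$. By Step 2, the eigenvalues of $KK^T$ belonging to $I-\Pi_2(K)$ are at most $e^{11\gamma}$. Lemma 5.1(2) gives $\|(I-\Pi_2(K))u\|\le0.03\gamma$, and so $\|u_J\|\le\sqrt\gamma/4+0.03\gamma$. By (4.1),
$$\|K\Omega_0x\|\ge\|Y\|,\qquad\|(K\Omega_0x)_J\|\le(\|u_J\|+2\nu)\|Y\|\le\tfrac12\sqrt\gamma\,\|Y\| .$$
Thus $\|K^-\Omega_0\|^2\ge(1-\gamma/4)\|Y\|^2$. Since $(1+4\tau)/(1-\gamma/4)\le e^\gamma$, this proves (S.4).

**Conclusion.** We have $\|B\Omega_0\|^2=\|Y_0\|^2\le e^\gamma$. Applying (S.4) twice gives $\|A'\Omega_0\|^2\le e^{13\gamma}$ and then $\|A\Omega_0\|^2\le e^{14\gamma}$. For $A$ we also have $\|Y\|\le\|A\Omega_0\|$, $\mu\ge1$ and $\|N\|\le3\nu$. Hence $X$ is $(14\gamma,3\nu)$-good for $A$. ∎

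### Proof of Proposition 5.4

The function $f$ never decreases, and its finite values lie in an interval of length $\Lambda$. For every order of arrival, there are therefore at most $\Lambda/\tau+2$ marked arrivals.

Fix a row $i$ that is not present initially. Condition on $T_i=t$ and on the set $S$ of rows present at time $t$. This determines whether the arrival of $i$ is marked, since that depends only on $S$ and $S\setminus\{i\}$. It also determines $\Pi_1$ and $\Pi_2$ for the current matrix.

Let $W$ be the set of rows that arrive in $[t-\rho,t]$. Under the conditioning, the rows of $S\setminus\{i\}$ belong to $W$ independently. By Definition 2.2, each does so with probability at most $\rho$. For either projector $\Pi$, the conditional expectation satisfies
$$\mathbb E\sum_{j,l\in W,\ j\ne l}\Pi_{jl}^2\le2\rho\sum_l\Pi_{il}^2+\rho^2\|\Pi\|_F^2\le2\rho+\rho^2r\le3\rho ,$$
where we used $\rho r\le1$. By Markov's inequality, $W$ fails to be scattered with conditional probability at most $6\rho/\eta^2$.

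The probability of a failure at some marked arrival is thus at most
$$\frac{6\rho}{\eta^2}\sum_i\mathbb P(\text{the arrival of }i\text{ is marked})\le\frac{6\rho}{\eta^2}\Big(\frac\Lambda\tau+2\Big)=\frac\delta2 .\qquad∎$$

### Proof of Theorem 3.2

With probability at least $1-\delta$, all power iterations and sketches succeed and the event of Proposition 5.4 holds. Assume this. The cost bounds were proved above. While the rank is at most $k$, the output is exact.

We show by induction on the arrivals after each refresh that $\|A\Omega_0\|^2\le e^{14\gamma}\mu_0$ and that $X$ is $(14\gamma,3\nu)$-good for $A$. Both statements hold at the end of the refresh.

Consider an arrival that does not cause a refresh. We check the hypotheses of Proposition 5.3.

1. Tests (b) and (c) have not fired since the refresh. By Lemma 4.2, hypothesis 1 holds.
2. Let $A'$ be the matrix just after the last marked arrival in $E$, or let $A'=B$ if there is none. Then $f(A)-f(A')<\tau$. By test (a), the rows of $E'$ all arrived within time $\rho$ before that marked arrival. A subset of a scattered set is scattered, so Proposition 5.4 gives hypothesis 2.
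3. The new row passes, so it adds at most $e^{3\gamma}\mu_0$ to $\|A\Omega_0\|^2$. By induction, $\|A\Omega_0\|^2\le(e^{14\gamma}+e^{3\gamma})\mu_0\le4\mu_0$.

Proposition 5.3 completes the induction. Since $3\nu\le14\gamma\le\varepsilon/7$, Proposition 3.1 shows that every output is $\varepsilon$-accurate. ∎

### Proof of Corollary 3.3

A distribution satisfies the inequality in Definition 2.2 whenever its density is bounded pointwise by its distribution function. This holds for the logarithm of a uniform variable on $(0,1)$, and for every translate of the Laplace distribution of scale one.

For part 1, the algorithm draws as many independent logarithms of uniform variables as there are arriving rows. It assigns them to the rows in increasing order, generating these order statistics one at a time. Since the order of the rows is uniform, the time stamps of the individual rows are independent and identically distributed. With probability at least $1-\delta/2$, they all lie in $[-\log(2m/\delta),0]$.

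For part 2, measure time in units of $b$. With probability at least $1-\delta/2$, no noise variable exceeds $\log(2m/\delta)$ in absolute value. Then $D\le\Delta/b+2\log(2m/\delta)$.

In both cases, apply Theorem 3.2 with $\delta/2$ in place of $\delta$. ∎
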